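# An Action-Value Temporal-Difference Method That Matches Model-Based Control by Learning State Values

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We prove that QV-learning, changed only in its step sizes, reproduces the model-based estimate of the optimal action values from one off-policy trajectory. The difference is $\tilde O(t^{-2/3})$, which is of lower order than the statistical error. No assumption is made about action gaps or uniqueness of the optimal policy.

   **Context:** Wiering (2005) introduced QV-learning as an on-policy method. Exact asymptotic efficiency was known for Zap Q-learning (Devraj & Meyn, 2017) and averaged Q-learning (Li et al., 2023), under conditions that restrict ties between actions. Our result is tabular and assumes a fixed behavior policy.

2. We prove that methods which average past values of $\max_a Q$ and bootstrap from the result lose a factor of the horizon in sample complexity. This covers Q-learning and BC-QVMAX with every step-size schedule and every form of iterate averaging.

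   **Context:** Li et al. (2024) proved such a bound for Q-learning with constant or rescaled linear step sizes. Daley et al. (2025) introduced BC-QVMAX and found in experiments that it did not improve on Q-learning.

## Abstract

It has been unclear whether learning state values alongside action values can make temporal-difference (TD) control more accurate in general. We show that it closes the entire first-order gap to model-based learning. With suitable step sizes, the two updates of QV-learning track the optimal action values of the empirical MDP to within $\tilde O(t^{-2/3})$ after $t$ steps of an ergodic off-policy trajectory. The bound is non-asymptotic and does not involve action gaps. The method therefore has the same limiting error distribution as the model-based estimator, even when optimal actions are tied. Its values and its greedy policy have error $\tilde O(\sqrt{H^3/n}+(H^4/n)^{2/3})$, where $H$ is the effective horizon, $n$ is the number of samples per state-action pair, and the mixing time is held fixed. The direction of bootstrapping matters: if the state values instead average maximal action values, the worst-case error is $\Omega(\sqrt{H^4/n})$ for every schedule.

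## 1 Introduction

A reinforcement learning (RL) agent can use its experience in two broad ways. It can fit a model of the environment and solve that model, which gives the *certainty-equivalence* estimate (Sutton & Barto, 2018, Sec. 6.3). Or it can use each transition once in a temporal-difference (TD) update and then discard it. The first approach is statistically optimal. The second needs no transition table and no planner.

For Q-learning (Watkins, 1989), this economy has a known cost. Let $H=1/(1-\gamma)$, and suppose each state-action pair is sampled $n$ times. Up to logarithms, certainty equivalence has worst-case error $\sqrt{H^3/n}$ (Azar et al., 2013; Agarwal et al., 2020), while Q-learning has error $\sqrt{H^4/n}$ (Li et al., 2024).

Daley et al. (2025) asked when a TD method gains from keeping state values $V$ in addition to action values $Q$. They found that QV-learning (Wiering, 2005) helps in prediction. For control, they showed that the established variant, QVMAX (Wiering & van Hasselt, 2009), has the wrong fixed point, and their repaired version, BC-QVMAX, did not outperform Q-learning. They also pointed out a structural difference. In QV-learning, $V$ bootstraps only from itself, whereas in both control variants the two tables bootstrap from each other. Later analyses have concentrated on advantage decompositions (Lee, 2026; Saha et al., 2026).

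Other modifications of Q-learning recover part of the model's accuracy. Variance reduction attains the minimax rate using batches and reference tables (Sidford et al., 2018; Li et al., 2022; Jin et al., 2024), and with a simulator it now does so at every accuracy (arXiv:2612.20059). Mirror descent value iteration attains the rate with a simulator for small target errors (Kozuno et al., 2022). Instance-dependent bounds with a simulator are known up to constants or logarithms (Khamaru et al., 2021; Mou et al., 2022). Matching the model *exactly* to first order has required more assumptions. Zap Q-learning maintains a matrix indexed by state-action pairs and assumes a unique optimal policy (Devraj & Meyn, 2017). The analysis of averaged Q-learning assumes a regularity condition that can deteriorate as actions approach a tie (Li et al., 2023).

In this paper, we show that the original QV-learning updates suffice. With a particular choice of step sizes, they follow the certainty-equivalence estimate along the observed trajectory, with a lower-order discrepancy that does not depend on action gaps. To our knowledge, this has not been proved for any model-free control method. We then show that no schedule achieves this for BC-QVMAX or Q-learning. The structural difference noted by Daley et al. is thus worth a factor of $H$ in samples, up to logarithms.

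## 2 Background

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. We write $v_\pi,q_\pi$ for the value functions of a policy $\pi$ and $v_*,q_*$ for the optimal ones. The matrix $P_\pi$ gives the transitions between state-action pairs under $\pi$, and $\|\cdot\|$ is the maximum norm.

At time $t\ge1$, the agent is in state $S_t$ and draws $A_t$ from a fixed behavior policy $b$. It observes a reward $R_t$ and a next state $S'_t$. We write $X_t=(S_t,A_t)$. Our upper bounds cover two sampling schemes:

- *Single trajectory:* $S_{t+1}=S'_t$, and the resulting state chain is ergodic with stationary distribution $d$.
- *Independent sampling:* $S_{t+1}$ is drawn afresh from a fixed distribution $d$.

Let $t_{\rm mix}\ge1$ be the number of steps after which the state chain is within total variation $1/4$ of $d$ from every start. For a pair $x=(s,a)$, let $\mu_x=d(s)b(a|s)$. We assume $\mu_x\ge\mu>0$ for all $x$. The number of visits to $x$ up to and including time $t$ is $N_t(x)$.

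### 2.1 QV-learning

QV-learning moves both tables toward the same target, $Y_t=R_t+\gamma V_t(S'_t)$:

$$Q_{t+1}(X_t)=Q_t(X_t)+\alpha_t\big(Y_t-Q_t(X_t)\big),\tag{1}$$

$$V_{t+1}(S_t)=V_t(S_t)+\beta_t\big(Y_t-V_t(S_t)\big).\tag{2}$$

Other entries are unchanged, and we initialize both tables to zero. With conventional step sizes, these updates evaluate $b$. To target $q_*$, BC-QVMAX keeps (1) and replaces (2) by

$$V_{t+1}(S_t)=V_t(S_t)+\beta_t\Big(\max_a Q_{t+1}(S_t,a)-V_t(S_t)\Big).\tag{3}$$

Following Daley et al. (2025), we call the bootstrapping in (1) and (2) *unidirectional*, and that in (1) and (3) *reciprocal*.

### 2.2 Certainty Equivalence

After $T$ steps, the *empirical MDP* assigns to each pair its average observed reward and its observed next-state frequencies. An unvisited pair is given a self-loop with reward zero. We denote the action-value functions of this MDP by $\hat q_\pi$ and $\hat q_*$. The certainty-equivalence estimate is $\hat q_*$. Computing it directly requires storing up to $|\mathcal S|^2|\mathcal A|$ counts and solving an MDP.

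## 3 Unidirectional Bootstrapping

In this section, we turn (1) and (2) into a control method and compare it with certainty equivalence.

### 3.1 Off-Policy Control

Let $\pi(a|s;Q,\tau)\propto\exp(Q(s,a)/\tau)$ be the Boltzmann policy. Define the probabilities of the observed action before and after the update to $Q$:

$$\pi_t^-=\pi(A_t|S_t;Q_t,\tau_t),\qquad \pi_t^+=\pi(A_t|S_t;Q_{t+1},\tau_t).$$

*Trapezoidal QV-learning* (TQV) applies (1) and (2) with

$$\alpha_t=\frac1{N_t(X_t)},\qquad \beta_t=\min\Big\{1,\ \kappa_t\,\alpha_t\,\frac{\pi_t^-+\pi_t^+}{2}\Big\},\qquad \kappa_t=(H^2\mu t)^{1/3},\qquad \tau_t=\frac{H^3}{\kappa_t^2}.\tag{4}$$

Thus $Q$ is a plain average of its targets. The table $V$ runs off-policy TD(0) at a faster rate, with visit counts standing in for the behavior probabilities. Action values affect $V$ only through its step size. The method stores $O(|\mathcal S||\mathcal A|)$ numbers and takes $O(|\mathcal A|)$ time per step.

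Fix a time $T$ and a failure probability $\delta\in(0,1)$, and put

$$n=\mu T,\qquad L=\log\frac{e|\mathcal S||\mathcal A|T}{\delta},\qquad \Lambda=t_{\rm mix}L^2 .$$

The algorithm does not depend on $T$, $\delta$, or $t_{\rm mix}$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Certainty Equivalence).** *Suppose $n\ge H^4$. With probability at least $1-\delta$, the table $Q_{T+1}$ of TQV and any policy $\pi$ greedy with respect to it satisfy*

$$\max\big\{\|Q_{T+1}-\hat q_*\|,\ \|\hat q_\pi-\hat q_*\|\big\}\le C\Lambda\left[\Big(\frac{H^4}{n}\Big)^{2/3}+\frac{\sqrt{|\mathcal S|L}\,H^3}{n}\right].$$

*Proof.* See Appendix A.1. ∎

The theorem compares two estimates computed from the same data. Taking $\delta=T^{-2}$ and applying the Borel–Cantelli lemma shows that they differ by $O(T^{-2/3}\log^2T)$ almost surely. The bound remains valid when actions are separated by only about $T^{-1/2}$, which is when choosing between them is hardest.

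The proof rests on a cancellation. On a visit to $s$, the soft maximum of $Q(s,\cdot)$ changes by

$$\tfrac12(\pi_t^-+\pi_t^+)\,\alpha_t\,\big(Y_t-Q_t(X_t)\big)$$

up to a third-order error, by the trapezoidal rule. The target $Y_t$ enters (2) with exactly $\kappa_t$ times this coefficient. Eliminating $Y_t$ between the two expressions shows that the soft maximum nearly equals the *time average* of $V(s)$. That time average is also what $Q$ has been backing up. Hence $Q$ nearly solves a Bellman optimality equation whose noise has been averaged over all the data. Using $\pi_t^-$ or $\pi_t^+$ alone would leave a second-order term that this argument cannot absorb.

Several ingredients have precedents. Averaging a faster recursion is due to Polyak & Juditsky (1992). Running exponential weights at each state goes back to Even-Dar et al. (2009). Telescoping a soft maximum so that errors average out underlies dynamic policy programming (Azar et al., 2012) and the analysis of Kozuno et al. (2022). The recursion of Mou et al. (2022) obtains a related averaging effect through an explicit correction term. What is new is that the two ordinary TD updates produce this cancellation asynchronously, and accurately enough to preserve the first-order error of the model.

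### 3.2 Sample Efficiency

We next bound the error in the true MDP.

**Proposition 1.** *Suppose $n\ge H^4$. With probability at least $1-\delta$, the table $Q_{T+1}$ and any greedy policy $\pi$ satisfy*

$$\max\big\{\|Q_{T+1}-q_*\|,\ \|v_\pi-v_*\|\big\}\le C\sqrt{\frac{H^3\log(e|\mathcal S||\mathcal A|/\delta)}{n}}+C\Lambda\Big(\frac{H^4}{n}\Big)^{2/3}.$$

*Proof.* See Appendix A.2. ∎

For $\varepsilon\le1$, TQV therefore finds $\varepsilon$-accurate values and an $\varepsilon$-optimal policy within

$$\tilde O\left(\frac{H^3}{\mu\varepsilon^2}+\frac{t_{\rm mix}^{3/2}H^4}{\mu\varepsilon^{3/2}}\right)$$

steps. Under uniform independent sampling, the first term is the minimax rate (Azar et al., 2013). It dominates once $\varepsilon\le H^{-2}t_{\rm mix}^{-3}$, up to logarithms. Variance-reduced methods reach this rate at larger $\varepsilon$, and we do not improve on their range. Our gain is that the leading error is exactly that of the model on every instance, as the next result makes explicit.

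Let $\sigma_x^2=\operatorname{Var}(R_t+\gamma v_*(S'_t)\mid X_t=x)$, and let $\Pi_*$ be the set of optimal deterministic policies.

**Proposition 2.** *Let $Z$ have independent entries $Z(x)\sim\mathcal N(0,\sigma_x^2/\mu_x)$. As $T\to\infty$, both $\sqrt T(Q_{T+1}-q_*)$ and $\sqrt T(\hat q_*-q_*)$ converge in distribution to the entrywise maximum*

$$\max_{\pi\in\Pi_*}\,(I-\gamma P_\pi)^{-1}Z .$$

*Proof.* See Appendix A.3. ∎

When the optimal policy is unique, this is the Gaussian limit with the optimal covariance studied by Devraj & Meyn (2017). With ties, the limit is generally not Gaussian, and TQV still reproduces it.

## 4 Reciprocal Bootstrapping

One might hope that unequal step sizes would help BC-QVMAX in the same way. We rule this out for a larger class. An *averaging method* is one whose tables have the form

$$Q_t(x)=\sum_{i<t:\,X_i=x}w_{t,i}(x)\big(R_i+\gamma V_i(S'_i)\big),\qquad V_t(s)=\sum_{j\le t}u_{t,j}(s)\max_aQ_j(s,a).\tag{5}$$

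In each sum, the weights are nonnegative and total at most one. They may depend on $\gamma$, $T$, and the whole sequence of visited pairs, but not on the observed rewards or next states. The output is any convex combination of $Q_1,\dots,Q_{T+1}$, with weights subject to the same restriction.

This class contains zero-initialized BC-QVMAX and Q-learning with arbitrary time-based or count-based step sizes in $[0,1]$. It also allows periodic or smoothed target tables, minibatches, and iterate averaging. It excludes replay, double estimators, and the negative weights used in variance reduction.

**Theorem 2 (Cost of Reciprocal Bootstrapping).** *Let $H\ge256$. Consider MDPs with $\lfloor H\rfloor+3$ states and two actions under uniform independent sampling, and let $n=T/(|\mathcal S||\mathcal A|)\ge H^2$. For every averaging method, there is such an MDP on which its output $Q$ satisfies*

$$\mathbb E\|Q-q_*\|\ge c\sqrt{H^4/n}.$$

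*Proof.* See Appendix A.4. ∎

The cause is maximization bias (van Hasselt, 2010). Value information must pass through about $H$ maximizations, and these draw on successive portions of the data. Most of them therefore see only about $n/H$ samples. Each adds a positive bias, and nonnegative weights cannot cancel it. On the same MDPs, Proposition 1 gives TQV an expected error of $O(\sqrt{H^3\log H/n})$ for large $n$.

## 5 Conclusion

A second value function can remove the statistical disadvantage of TD control. When state values bootstrap from themselves and action values set only their step size, QV-learning matches certainty equivalence to first order. When state values average maximal action values, no schedule avoids the horizon dependence of Q-learning. Our analysis does not cover behavior that changes during learning or function approximation, and we have not evaluated TQV empirically. We also do not know whether the $H^4$ in the remainder can be reduced to $H^3$.

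# Supplementary Materials

## A Proofs

We use the operator notation of Daley et al. (2025):

$$(Pv)(x)=\mathbb E[v(S'_t)\mid X_t=x],\qquad (Eq)(s)=\max_aq(s,a).$$

The vector of expected rewards is $r$, and $\hat r_t,\hat P_t$ describe the empirical MDP after $t$ steps. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. We use three standard facts.

- **Residuals.** If $\|q-r'-\gamma P'Eq\|\le\epsilon$, then $q$ is within $H\epsilon$ of the optimal action values of the MDP $(r',P')$. It is also within $H\epsilon$ of the action values, in that MDP, of any policy greedy for $q$. Both claims follow from contraction.
- **Freedman's (1975) inequality.** Suppose martingale differences are bounded by $B$ and their conditional variances sum to at most $v$. With probability at least $1-2e^{-y}$, all partial sums are $O(\sqrt{vy}+By)$ in absolute value.
- **Mixing.** After $j\,t_{\rm mix}$ steps, the state chain is within total variation $2^{-j}$ of $d$ (Levin & Peres, 2017, Sec. 4.5).

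Let $\mathcal F_t$ be generated by $S_t$ and all data from before time $t$. Put $n_t=\mu t$ and $z_t=(H^4/n_t)^{1/3}$. Then

$$\kappa_t=\frac{H^2}{z_t},\qquad \tau_t=\frac{z_t^2}{H},\qquad \frac{\kappa_t}{n_t}=\frac{z_t^2}{H^2},\qquad \frac1{\sqrt{n_t}}=\frac{z_t^{3/2}}{H^2}.\tag{6}$$

All step sizes lie in $[0,1]$, so all table entries and targets lie in $[0,H]$. The assumption $n\ge H^4$ gives $z_T\le1$ and $1/\mu\le T$.

Let $t_0=\lceil C_0\Lambda H^2/\mu\rceil$ for a large absolute constant $C_0$. If $T<t_0$, then $\Lambda z_T^2\ge\Lambda H^4/n\ge H/C_0$, so Theorem 1 and Proposition 1 hold trivially. In their proofs we assume $T\ge t_0$.

### A.1 Proof of Theorem 1

We first compare sums over visits with sums over time.

**Lemma 1 (Averaging).** *Fix a state $s$ and a deterministic nonincreasing sequence $D_i>0$. Let $\chi_i=\mathbf 1\{S_i=s\}/d(s)$. Suppose $f_i$ is $\mathcal F_i$-measurable, $G_i$ is $\mathcal F_{i+1}$-measurable, and*

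$$|f_i|\le D_i,\quad |G_i|\le D_i/\mu,\quad \mathbb E[G_i|\mathcal F_i]=\chi_if_i,\quad \mathbb E[G_i^2|\mathcal F_i]\le\chi_iD_i^2/\mu .$$

*With probability at least $1-\delta/(100|\mathcal S||\mathcal A|)$, for all $1\le j\le t\le T$,*

$$\Big|\sum_{i=j}^t(G_i-f_i)\Big|\lesssim\sqrt{\frac\Lambda\mu\sum_{i=j}^tD_i^2}+\frac\Lambda\mu\Big(D_j+\sum_{i=j}^{t-1}|f_{i+1}-f_i|\Big).$$

*Proof.* Let $\ell=t_{\rm mix}\lceil2\log_2T\rceil$. By mixing and $d(s)\ge1/T$, we have $|\mathbb E[\chi_i|\mathcal F_{i-\ell}]-1|\le1/T$.

The terms with $i<j+\ell$ contribute at most $2\ell D_j/\mu$. For the others, put $\tilde G_i=G_i-\chi_i(f_i-f_{i-\ell})$, so that

$$G_i-f_i=(\tilde G_i-f_{i-\ell})+(\chi_i-1)(f_i-f_{i-\ell}).$$

The last terms contribute at most $(\ell/\mu)\sum_{i=j}^{t-1}|f_{i+1}-f_i|$. Moreover,

$$\big|\mathbb E[\tilde G_i|\mathcal F_{i-\ell}]-f_{i-\ell}\big|\le\frac{D_j}T,\qquad |\tilde G_i|\le\frac{3D_j}\mu,\qquad \mathbb E[\tilde G_i^2|\mathcal F_{i-\ell}]\le\frac{20D_{i-\ell}^2}\mu .$$

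Within each residue class of $i$ modulo $\ell+1$, the variables $\tilde G_i-\mathbb E[\tilde G_i|\mathcal F_{i-\ell}]$ are martingale differences. Apply Freedman's inequality with $y$ a large multiple of $L$, and take a union bound over $j$, $t$, and the classes. Summing over classes with the Cauchy–Schwarz inequality proves the claim, since $(\ell+1)L\lesssim\Lambda$. ∎

We apply Lemma 1 at most $7|\mathcal S||\mathcal A|$ times and work on the event that every application succeeds.

**Counts and step sizes.** For a state $s$, suppressed in the notation, define

$$\rho_i=\mathbf 1\{S_i=s\}\frac{\pi_i^-}{\mu_{X_i}},\qquad g_i=\mathbf 1\{S_i=s\}\,i\,\alpha_i\frac{\pi_i^-+\pi_i^+}2 .$$

We have $0\le\rho_i\le1/\mu$ and $\mathbb E[\rho_i|\mathcal F_i]=\chi_i$. Apply Lemma 1 with $f_i=D_i=1$ to $G_i=\rho_i$ and to $G_i=\mathbf 1\{X_i=x\}/\mu_x$. In both cases, for every interval $I\subseteq[1,T]$,

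$$\sum_{i\in I}G_i=|I|+O\big(\sqrt{\Lambda|I|/\mu}+\Lambda/\mu\big).\tag{7}$$

For $t_0\le i\le T$ and large $C_0$, it follows that

$$\frac{N_i(x)}{\mu_xi}=1+O\big(\sqrt{\Lambda/n_i}\big)\in[\tfrac12,2].\tag{8}$$

Hence $\alpha_i\le2/n_i$. By (6), we also have $\kappa_i\ge C_0^{1/3}$, $\kappa_i\alpha_i\le1$, $L\tau_i\le H$, and $\alpha_iH/\tau_i\le2/\kappa_i$.

The logarithm of a Boltzmann probability is $1/\tau_i$-Lipschitz in each action value. Along the segment from $Q_i$ to $Q_{i+1}$, the probability of $A_i$ is therefore $\pi_i^-(1+O(1/\kappa_i))$. Consequently, for $t_0\le i\le T$,

$$|g_i-\rho_i|\lesssim\rho_i\,\frac{z_i+\sqrt\Lambda z_i^{3/2}}{H^2},\qquad \frac{\rho_i}2\le g_i\le2\rho_i,\tag{9}$$

$$V_{i+1}(s)-V_i(s)=\frac{\kappa_i}{i}\,g_i\,\big(Y_i-V_i(s)\big).\tag{10}$$

Splitting $[t_0,t]$ into dyadic intervals and using (7) gives

$$\sum_{i=t_0}^t(1+\rho_i)z_i^k\lesssim t\,z_t^k\qquad(0\le k\le5/2).\tag{11}$$

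Finally, $p\log(1/p)\le p\log(1/\mu)+\mu$ for every probability $p$, so

$$\rho_i\log(1/\pi_i^-)\le L\rho_i+1.\tag{12}$$

**Empirical errors.** Define

$$\xi_t=\hat r_t+\gamma\hat P_tv_*-q_* .$$

By the strong Markov property, the successive outcomes observed at a fixed pair are independent and identically distributed. Apply Hoeffding's inequality with a union bound over pairs and sample sizes, and over subsets of $\mathcal S$ for the second bound below. Together with (8), this shows that outside an event of probability $\delta/4$, for $t_0\le t\le T$,

$$\|\xi_t\|\lesssim H\sqrt{L/n_t},\qquad \|(\hat P_t-P)v\|\lesssim\sqrt{|\mathcal S|L/n_t}\,\|v\|\quad\text{for all }v.\tag{13}$$

We now come to the cancellation. Let $\Delta_i=V_i-v_*$ and

$$U_i(s)=\tau_i\log\sum_a\exp\big(Q_i(s,a)/\tau_i\big)-v_*(s).$$

Note that $\|U_i-(EQ_i-v_*)\|\le L\tau_i$.

**Lemma 2 (Bellman Residual).** *Fix $\lambda\in[1,\infty]$ and put $D_i=2H\min\{1,\lambda z_i\}$. If $\|\Delta_i\|,\|U_i\|\le D_i$ for $t_0\le i\le T+1$, then for every $t\in[t_0,T]$ with $z_t\le1$,*

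$$\|Q_{t+1}-r-\xi_t-\gamma PEQ_{t+1}\|\lesssim\epsilon_t:=\frac{\Lambda z_t^2}{H}+\frac{\sqrt\Lambda\,z_tD_t}{H^2}.$$

*Proof.* When applying Lemma 1, we clip the entries of $\Delta_i$ and $U_i$ to $[-D_i,D_i]$. Under the hypothesis, clipping has no effect for $i\ge t_0$. We will repeatedly use

$$D_i\le D_tz_i/z_t\quad(i\le t),\qquad Ht_0/t\lesssim\Lambda z_t^3/H\le\epsilon_t .$$

Let $\bar\Delta=t^{-1}\sum_{i=t_0}^t\Delta_i$. Then $\|\bar\Delta\|\lesssim D_t$.

*Step 1: $Q$ backs up the time average of $V$.* Since $\kappa_i/i=\mu z_i^2/H^2$, equations (9)–(11) show that each entry of $V$ has total variation $O(H\kappa_t)$ on $[t_0,t]$. For any process with envelope $O(D_i)$ and total variation $O(H\kappa_t)$, the bound of Lemma 1 on $[t_0,t]$, divided by $t$, is of order

$$\sqrt{\Lambda/n_t}\,D_t+\Lambda H\kappa_t/n_t\le\epsilon_t.\tag{14}$$

Because $\alpha_i$ is the reciprocal visit count,

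$$Q_{t+1}(x)=q_*(x)+\xi_t(x)+\frac\gamma{N_t(x)}\sum_{i\le t}\mathbf 1\{X_i=x\}\Delta_i(S'_i).$$

By (8), the terms with $i<t_0$ contribute $O(Ht_0/t)$. For the rest, apply Lemma 1 with $G_i=\mathbf 1\{X_i=x\}\Delta_i(S'_i)/\mu_x$ and $f_i=(P\Delta_i)(x)$. Using (8) and (14), we obtain

$$Q_{t+1}=q_*+\xi_t+\gamma P\bar\Delta+O(\epsilon_t).\tag{15}$$

*Step 2: the soft maximum equals the same average.* Fix $s$, and write $U_i,\Delta_i$ for their entries at $s$. As a function of one action value, the soft maximum has first derivative $p$, the Boltzmann probability of that action. Its third derivative is $p(1-p)(1-2p)/\tau_i^2$. The trapezoidal rule for the update at time $i$ therefore has error

$$O\big(\mathbf 1\{S_i=s\}\,\pi_i^-(\alpha_iH)^3/\tau_i^2\big)=O\big(\rho_iH/(i\kappa_i^2)\big)=O(\rho_i\tau_i/i).$$

The derivative of the soft maximum in the temperature is an entropy, which is at most $L$. Changing $\tau_i$ to $\tau_{i+1}$ thus contributes $O(L\tau_i/i)$. Hence

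$$i(U_{i+1}-U_i)=g_i\big(Y_i-Q_i(X_i)\big)+O\big((\rho_i+L)\tau_i\big).\tag{16}$$

In particular, $|U_{i+1}-U_i|\lesssim(1+\rho_i)H\kappa_i/i$, so $U$ also has total variation $O(H\kappa_t)$ on $[t_0,t]$.

When $S_i=s$,

$$Y_i-Q_i(X_i)=\big(Y_i-V_i(s)\big)+(\Delta_i-U_i)+\tau_i\log(1/\pi_i^-).$$

Substitute this into (16), use (10) and (12), and add $U_i$ to both sides:

$$iU_{i+1}-(i-1)U_i=\Delta_i+\frac i{\kappa_i}(\Delta_{i+1}-\Delta_i)+(g_i-1)(\Delta_i-U_i)+O\big(L(1+\rho_i)\tau_i\big).\tag{17}$$

Sum over $i=t_0,\dots,t$ and divide by $t$. The left side becomes $U_{t+1}+O(Ht_0/t)$, and the first term on the right becomes $\bar\Delta(s)$. Each remaining term contributes $O(\epsilon_t)$:

- The sequence $i/\kappa_i$ is proportional to $i^{2/3}$, and its increment at $i$ is at most $z_i/H^2$. Summation by parts bounds the second term by $O(z_tD_t/H^2)$.
- By (9) and (11), the terms $(g_i-\rho_i)(\Delta_i-U_i)$ contribute $O\big((z_t+\sqrt\Lambda z_t^{3/2})D_t/H^2\big)$.
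- The terms $(\rho_i-1)(\Delta_i-U_i)$ are covered by Lemma 1 and (14), with $f_i=\Delta_i-U_i$ and $G_i=\rho_if_i$.
- By (11), the last term contributes $O(Lz_t^2/H)$.

Thus $EQ_{t+1}=v_*+\bar\Delta+O(\epsilon_t)$. Eliminating $\bar\Delta$ from (15) and using $q_*=r+\gamma Pv_*$ proves the lemma. ∎

The hypothesis of Lemma 2 always holds with $\lambda=\infty$. By (13) and the residual fact, for $t\in[t_0,T]$ with $\sqrt\Lambda z_t\le1$,

$$\|Q_{t+1}-q_*\|\lesssim\Lambda z_t^2+\sqrt\Lambda z_t+\sqrt L\,z_t^{3/2}\lesssim\sqrt\Lambda z_t.\tag{18}$$

This rough bound is enough to control $V$.

**Lemma 3 (Tracking).** *The hypothesis of Lemma 2 holds with $\lambda=C_1\sqrt\Lambda$, for a large absolute constant $C_1$.*

*Proof.* It suffices to consider $t\le T+1$ with $\lambda z_t<1$. Write $z=z_t$. Then $n_t\ge C_1^3\Lambda^{3/2}H^4$. For large $C_1$, we have $t/2\ge t_0+1$, and (18) gives $\|Q_i-q_*\|\lesssim\sqrt\Lambda z$ throughout $[t/2,t]$. In particular, $\|U_t\|\lesssim\sqrt\Lambda z$. The implied constants in this proof do not depend on $C_1$.

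Divide the updates $\lceil t/2\rceil,\dots,t-1$ into blocks of length $h=\lceil4t/\kappa_t\rceil$, with the last possibly shorter. There are $\Omega(\kappa_t)$ full blocks, and $\mu h\ge H^2/z^2\ge C_1^2\Lambda$. Let $\beta_i(s)=\kappa_ig_i/i\in[0,1]$. By (7) and (9), the sum of $\beta_i(s)$ is $O(1)$ on every block and at least $1$ on every full block.

Define $\zeta_i=Y_i-r(X_i)-\gamma(PV_i)(X_i)$ and $\mathrm{gap}_i=v_*(S_i)-q_*(X_i)$. Equation (10) becomes

$$\Delta_{i+1}(s)=(1-\beta_i(s))\Delta_i(s)+\beta_i(s)\big[\gamma(P\Delta_i)(X_i)+\zeta_i-\mathrm{gap}_i\big].$$

Let $I$ be a subinterval of a block. Apply Lemma 1 with $G_i=\rho_i\zeta_i$, $f_i=0$, and $D_i=H$. Summation by parts with the monotone weights $\kappa_i/i$, followed by (9), gives

$$\Big|\sum_{i\in I}\beta_i(s)\zeta_i\Big|\lesssim\frac{\kappa_tH}t\Big(\sqrt{\frac{\Lambda h}\mu}+\frac\Lambda\mu\Big)+\frac{z+\sqrt\Lambda z^{3/2}}H\lesssim\sqrt\Lambda z .$$

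Also, $0\le\mathrm{gap}_i\le2\|Q_i-q_*\|+\tau_i\log(1/\pi_i^-)$. By (12),

$$\sum_{i\in I}\beta_i(s)\,\mathrm{gap}_i\lesssim\sqrt\Lambda z+L\tau_t\lesssim\sqrt\Lambda z .$$

Start from $M_{\lceil t/2\rceil}=0$ and define

$$M_{i+1}(s)=(1-\beta_i(s))M_i(s)+\beta_i(s)(\zeta_i-\mathrm{gap}_i).$$

In $M_j(s)$, the input at time $i$ is multiplied by $\prod_{k=i+1}^{j-1}(1-\beta_k(s))$. This product lies in $[0,1]$ and is monotone in $i$. Summation by parts therefore bounds the contribution of each block by $O(\sqrt\Lambda z)$. Each later full block shrinks that contribution by a factor of at least $e$. Hence $m:=\max_{j\le t}\|M_j\|\lesssim\sqrt\Lambda z$.

The difference $\Gamma_i=\Delta_i-M_i$ satisfies

$$\Gamma_{i+1}(s)=(1-\beta_i(s))\Gamma_i(s)+\beta_i(s)\,\gamma\big(P(\Gamma_i+M_i)\big)(X_i).$$

Put $\Theta_i=\max\{0,\|\Gamma_i\|-Hm\}$. Since $\gamma(H+1)\le H$, the target in this recursion has magnitude at most $Hm+\gamma\Theta_i$. Thus $\Theta_i$ never increases, and each full block multiplies it by at most $1-(1-e^{-1})/H$. It starts at no more than $H$, so

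$$\Theta_t\le He^{-c\kappa_t/H}=He^{-cH/z}\lesssim z .$$

We conclude that $\|\Delta_t\|\le(H+1)m+\Theta_t\lesssim H\sqrt\Lambda z$. Taking $C_1$ larger than the implied constants completes the proof. ∎

We now apply Lemma 2 a second time, with $\lambda=C_1\sqrt\Lambda$. With probability at least $1-\delta/2$, the table $Q=Q_{T+1}$ satisfies

$$\|Q-r-\xi_T-\gamma PEQ\|\lesssim\Lambda z_T^2/H.\tag{19}$$

By (13) and the residual fact, $\|Q-q_*\|\lesssim\Lambda z_T^{3/2}=\Lambda H^2/\sqrt n$. The definition of $\xi_T$ gives

$$Q-\hat r_T-\gamma\hat P_TEQ=(Q-r-\xi_T-\gamma PEQ)-\gamma(\hat P_T-P)(EQ-v_*).$$

By (19) and (13), this has norm $O\big(\Lambda z_T^2/H+\Lambda\sqrt{|\mathcal S|L}\,H^2/n\big)$. The residual fact, applied to the empirical MDP, proves Theorem 1. ∎

### A.2 Proof of Proposition 1

Consider the MDP with transitions $P$ and expected rewards $r+\xi_T$. Its action values are

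$$\tilde q_\pi=q_\pi+(I-\gamma P_\pi)^{-1}\xi_T,\qquad \tilde q_*=\max_\pi\tilde q_\pi .$$

By (19), for any greedy policy $\pi$,

$$\|Q_{T+1}-\tilde q_*\|+\|Q_{T+1}-\tilde q_\pi\|\lesssim\Lambda z_T^2.\tag{20}$$

Let $L_0=\log(e|\mathcal S||\mathcal A|/\delta)$. Apply Freedman's inequality to the first $\lfloor2\mu_xT\rfloor$ outcomes at each pair $x$. With (8), this shows that outside a further event of probability $\delta/2$,

$$|\xi_T(x)|\lesssim\sigma_x\sqrt{L_0/n}+HL_0/n\qquad\text{for all }x.$$

We bound the accumulated variance in the manner of Azar et al. (2013). Expanding the square gives $\sigma_x^2\le2H+\gamma(Pv_*^2)(x)-q_*(x)^2$. Let $x_k=(s_k,a_k)$ be a trajectory that starts at $x_0=x$ and then follows an arbitrary policy $\pi$. Then

$$\mathbb E\sum_{k\ge0}\gamma^k\sigma_{x_k}^2\le2H^2+\mathbb E\sum_{k\ge1}\gamma^k\big(v_*(s_k)^2-q_*(x_k)^2\big)\le2H^2+2H\big(q_*(x)-q_\pi(x)\big)\le4H^2 .$$

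By the Cauchy–Schwarz inequality, $\|(I-\gamma P_\pi)^{-1}\sigma\|\le2H^{3/2}$. So, for all policies simultaneously,

$$\|\tilde q_\pi-q_\pi\|\lesssim\sqrt{H^3L_0/n}+H^2L_0/n .$$

Maximizing over $\pi$ gives the same bound on $\|\tilde q_*-q_*\|$. The last term is at most $\Lambda z_T^2$. Combined with (20), this bounds both $\|Q_{T+1}-q_*\|$ and $\|Q_{T+1}-q_\pi\|$ for a greedy $\pi$. Their sum bounds $\|v_\pi-v_*\|$. ∎

### A.3 Proof of Proposition 2

The vector with entries $N_T(x)\xi_T(x)$ is a martingale with bounded increments. Its conditional covariances are diagonal, and their time average converges to $\operatorname{diag}(\mu_x\sigma_x^2)$. Since $N_T(x)/T\to\mu_x$, the martingale central limit theorem gives $\sqrt T\xi_T\Rightarrow Z$.

We have $\|\tilde q_*-q_*\|\le H\|\xi_T\|\to0$ in probability. With probability tending to one, every action that is greedy for $\tilde q_*$ is therefore optimal in the true MDP. On that event,

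$$\tilde q_*-q_*=\max_{\pi\in\Pi_*}(I-\gamma P_\pi)^{-1}\xi_T .$$

The continuous mapping theorem gives the stated limit for $\sqrt T(\tilde q_*-q_*)$. By (20) and Theorem 1 with $\delta=1/T$, both $Q_{T+1}$ and $\hat q_*$ differ from $\tilde q_*$ by $o(T^{-1/2})$ in probability. ∎

### A.4 Proof of Theorem 2

**The MDPs.** We use tied actions with rare exits, as do Li et al. (2024), but arrange them in an acyclic chain. Let $k=\lfloor H\rfloor$. The states are $0,\dots,k$ and two absorbing states, $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere.

At state $h\le k$, an action is either *live* or *dead*. A live action continues to $h+1$ with probability $\gamma$, where state $k+1$ means $\ominus$. Otherwise it exits to $\oplus$ or $\ominus$, each with probability $1/(2H)$. A dead action leads to $\ominus$.

In the *tied* MDP, all actions are live. In a *reference* MDP, both actions are live at state $0$, and exactly one is live at each of the states $1,\dots,k$. We draw a reference MDP uniformly at random. Fix an action at state $0$. Its optimal value is the same in all of these MDPs:

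$$q^\circ=\frac\gamma2\sum_{h=0}^k\gamma^{2h}\ge\frac H{64},$$

where we used $\gamma\ge1/2$ and $\gamma^{2h}\ge1/16$.

**Expected outputs.** Condition on the visit sequence $X_1,\dots,X_T$, which has the same law in all of these MDPs. The weights in (5) are now fixed, and the outcomes are independent. All entries at $\ominus$ are zero. The numbers $B_i=V_i(\oplus)\in[0,H]$ are deterministic and common to all the MDPs. The entries at state $h+1$ do not depend on outcomes at state $h$. For a live action, therefore,

$$\mathbb EQ_j(h,a)=\sum_iw_{j,i}(h,a)\Big[\frac{\gamma B_i}{2H}+\gamma^2\,\mathbb EV_i(h+1)\Big].$$

For $h\ge1$ in the tied MDP,

$$\mathbb E\max_aQ_j(h,a)=\tfrac12\sum_a\mathbb EQ_j(h,a)+\phi_h(j),\qquad \phi_h(j)=\tfrac12\,\mathbb E|Q_j(h,1)-Q_j(h,2)| .$$

In a reference MDP, the maximum equals the live entry, since the dead entry is zero. The live action is uniform and independent of everything downstream. The same recursion thus holds on average over reference MDPs, with $\phi_h=0$.

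To unroll this recursion, define random times going backward. Draw $I_0$ according to the weights that the output places on the samples of the fixed pair at state $0$. For $h=1,\dots,k$, draw $J_h$ according to $u_{I_{h-1},\cdot}(h)$, draw $a_h$ uniformly, and draw $I_h$ according to $w_{J_h,\cdot}(h,a_h)$. Any missing probability stops the process, and undefined terms count as zero. The times satisfy $T\ge I_0\ge J_1>I_1\ge J_2>\cdots$. The expected outputs at the fixed pair are

$$e_{\rm ref}=\frac\gamma{2H}\sum_{h=0}^k\gamma^{2h}\,\mathbb EB_{I_h},\qquad e_{\rm tied}=e_{\rm ref}+\sum_{h=1}^k\gamma^{2h}\,\mathbb E\phi_h(J_h).\tag{21}$$

**The bias of one maximization.** Fix $h\ge1$, $j$, $a$, and an integer $m\ge H$. Let $\mathcal I$ consist of the last $m$ visits to $(h,a)$ before time $j$, or all such visits if there are fewer. For $i\in\mathcal I$, let $\eta_i$ equal $1$ for an exit to $\oplus$, $-1$ for an exit to $\ominus$, and $0$ for a continuation.

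Condition on everything except the signs of the nonzero $\eta_i$. Up to an overall sign, $Q_j(h,1)-Q_j(h,2)$ is then a constant plus the symmetric variable $\frac\gamma2\sum_{i\in\mathcal I}w_{j,i}(h,a)B_i\eta_i$. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Hence

$$\phi_h(j)\ge\frac\gamma4\,\mathbb E\Big|\sum_{i\in\mathcal I}w_{j,i}(h,a)B_i\eta_i\Big| .$$

Pad this sum with zero coefficients so that it has $m$ terms. Its mean absolute value is convex and permutation invariant in the coefficients, so replacing them by their average cannot increase it.

A sum $W$ of $m$ independent copies of $\eta_i$ has $\mathbb EW^2=m/H$ and $\mathbb EW^4\le4(m/H)^2$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\frac12\sqrt{m/H}$. Therefore

$$\phi_h(j)\ge\frac1{16\sqrt{Hm}}\sum_{i\in\mathcal I}w_{j,i}(h,a)B_i.\tag{22}$$

**Most maximizations use recent samples.** Here $\mu=1/(|\mathcal S||\mathcal A|)$. Set $\ell=\lceil256T/H\rceil$ and $m=\lceil4\mu\ell\rceil$. Since $n\ge H^2$, we have $\mu\ell\ge256H$ and $H\le m\lesssim n/H$.

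Call the visit sequence *regular* if every interval of at most $\ell$ steps contains at most $m$ visits to each pair. Partition time into at most $H$ blocks of length $\ell$, with the last possibly shorter. By the Chernoff bound, a given pair has more than $2\mu\ell$ visits in a given block with probability at most $e^{-\mu\ell/3}$. Every interval of at most $\ell$ steps meets at most two blocks. A union bound shows that the sequence is regular with probability at least $1/2$.

Fix a regular sequence. Call step $h$ of the backward process *long* if $I_h$ is not among the last $m$ visits to $(h,a_h)$ before $J_h$. A long step has $J_h-I_h>\ell$. The intervals $[I_h,J_h)$ are disjoint, so at most $T/\ell\le H/256$ steps are long.

If $e_{\rm ref}<q^\circ/2$, then $|e_{\rm ref}-q^\circ|\ge H/128\ge H^2/(128\sqrt n)$.

Otherwise, (21) gives $\sum_{h=0}^k\mathbb EB_{I_h}\ge H^2/64$. Removing $h=0$ and the long steps costs at most $H+H^2/256\le H^2/128$. Averaging (22) over $J_h$ and $a_h$ and substituting into (21) now yields

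$$e_{\rm tied}-e_{\rm ref}\ge\frac1{16}\cdot\frac1{16\sqrt{Hm}}\cdot\frac{H^2}{128}\gtrsim\frac{H^2}{\sqrt n}.$$

In both cases, $|e_{\rm ref}-q^\circ|+|e_{\rm tied}-q^\circ|\gtrsim H^2/\sqrt n$. Apply Jensen's inequality and average over visit sequences. Either the tied MDP or some reference MDP has expected error at least $cH^2/\sqrt n$. ∎
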